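# Exact Asymptotics for Fixed Designs via One-Step Data Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model has about as many parameters as training samples, the classical formulas for its bias and variance fail. Corrected formulas have been proved for features drawn from suitable random ensembles, but a practitioner holds one fixed feature matrix. Is there a formula for that matrix? We answer this question for strongly convex empirical risk minimization with smooth losses and independent labels. Three deterministic equations per sample give, to leading order, the mean and covariance of the trained model and the law of its predictions. We prove that the equations are correct for all such losses if and only if the design is *removable*, a deterministic condition that controls the error of deleting a sample by one Newton step. The design needs no randomness, symmetry or limiting spectrum.

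## 1. Introduction

Huber (1973) observed that the classical theory of regression breaks down when the dimension $d$ is comparable to the sample size $n$. Exact formulas for this regime are now known for robust regression (El Karoui et al., 2013; Donoho and Montanari, 2016), logistic regression (Sur and Candès, 2019) and many other estimators. They are obtained by averaging over a random design. For a fixed design, Lei et al. (2018) proved that coordinates of robust regression estimates are asymptotically normal, but their theorem normalizes by the true variance without computing it. What are the bias and variance on a given design, and for which designs does a mean-field theory exist?

Our approach has parallels with the certified-removal mechanism of Guo et al. (2020). That mechanism deletes a training sample by one Newton step, measures the error by a gradient residual, and hides the error behind a random linear term in the loss. We take the Newton step with a *deterministic* Hessian. The trained model then becomes the exact minimizer of a fixed quadratic plus a random linear term, which the labels themselves supply. For the right Hessian, the contributions of different samples to this term are nearly uncorrelated, and the bias and variance can be read off.

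The resulting equations always have a solution. We prove that a solution is asymptotically exact whenever a certificate computed from it tends to zero. We then characterize the designs on which the equations hold for every smooth convex loss. To our knowledge, these are the first rigorous formulas for non-quadratic losses on general deterministic designs in the proportional regime.

## 2. Removable Designs

Let $X\in\mathbb R^{n\times d}$ be a deterministic matrix with rows $x_1,\dots,x_n$. Let $\ell_1,\dots,\ell_n$ be independent random loss functions, typically $\ell_i(r)=\ell(r,y_i)$ for a random label $y_i$. They need not be identically distributed. We study

$$\hat w=\operatorname*{argmin}_w L(w),\qquad L(w)=\sum_{i=1}^n\ell_i(x_i^\top w)+\tfrac12\|w\|^2 .$$

All objects may depend on $n\to\infty$, and $d$ is unrestricted. The problem is *admissible* if each $\ell_i$ is three times continuously differentiable and, for a constant $B$,

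$$\|X\|^2\le B,\qquad 0\le \ell_i''\le B,\qquad |\ell_i'''|\le B,\qquad \mathbb E\sup_r|\ell_i'(r)-\mathbb E\ell_i'(r)|^4\le B .$$

This is the usual proportional scaling. Predictions fluctuate at order one, and the squared bias and total variance of $\hat w$ are typically of order $n$.

For a matrix $A$, we write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms. We put $\|A\|_4^4=\sum_{ij}A_{ij}^4$, and write $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. For a vector $\beta$, let $D_\beta=\operatorname{diag}(\beta)$.

Given curvatures $\beta\in[0,\infty)^n$, define

$$H=I+X^\top D_\beta X,\qquad G=XH^{-1}X^\top,\qquad M=\operatorname{off}(G),\qquad u_i=G_{ii},\qquad a_i=1-\beta_iu_i .$$

We say that the design is **removable** if, for every fixed $\Lambda$,

$$\kappa_\Lambda(X):=\sup_{\beta\in[0,\Lambda]^n}\frac1n\|M(\beta)\|_4^4\longrightarrow0 .$$

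This condition involves neither the losses nor the labels.

**Relationship to certified removal.** With the penalty held fixed, the Newton update that removes sample $i$ is

$$w^{-i}=\hat w+(H-\beta_ix_ix_i^\top)^{-1}x_i\,g_i,\qquad g_i=\ell_i'(x_i^\top\hat w), \tag{1}$$

where $\beta_j=\ell_j''(x_j^\top\hat w)$. By the Sherman–Morrison formula, it changes prediction $j\ne i$ by $M_{ij}g_i/a_i$. By Taylor's theorem, the gradient of the reduced objective at $w^{-i}$ therefore has norm at most

$$\tfrac12B^{3/2}(g_i/a_i)^2\Big(\sum_jM_{ij}^4\Big)^{1/2}.$$

Removability says that the last factor is small for most samples, whatever the curvatures are.

**Insufficiency of near-orthogonality.** Small inner products between distinct samples do not imply removability. Let $W$ be a Hadamard matrix of order $n/3$, scaled to be orthogonal, and choose $X$ with

$$XX^\top=\begin{pmatrix}I&W/2&0\\ W^\top/2&I&W^\top/2\\0&W/2&I\end{pmatrix}.$$

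All inner products between distinct samples are $O(n^{-1/2})$. Yet for $\beta=(1,\dots,1)$, the upper-right block of $G=I-(I+XX^\top)^{-1}$ equals $-I/28$. Two orthogonal samples can thus interact strongly through the rest of the data.

## 3. Mean-Field Equations

We first treat admissible problems and then discuss other losses and penalties. Proofs are in the appendix.

### 3.1 Smooth Losses

**Removal with a fixed Hessian.** Apply update (1) with an arbitrary deterministic $\beta\in[0,B]^n$. The rescaled prediction at the removed point is

$$\hat h_i:=a_i\,x_i^\top w^{-i}=a_i\,x_i^\top\hat w+u_i\,\ell_i'(x_i^\top\hat w).$$

To invert this relation, let $r_i(h)$ be the unique solution $r$ of $a_ir+u_i\ell_i'(r)=h$. Then $x_i^\top\hat w=r_i(\hat h_i)$. The part of the loss derivative that the fixed Hessian does not account for is

$$F_i(h)=\ell_i'(r_i(h))-\beta_i\,r_i(h).$$

Both $r_i$ and $F_i$ are random only through $\ell_i$. We write $F(h)=(F_i(h_i))_i$.

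**Theorem 1.** *For every $\beta\in[0,B]^n$ and every realization of the losses,*

$$\hat w=-H^{-1}X^\top F(\hat h),\qquad \hat h=-MF(\hat h).$$

*Moreover, $\|h-\hat h\|\le C\|h+MF(h)\|$ for all $h\in\mathbb R^n$, where $C$ depends only on $B$.*

Thus $\hat w$ minimizes $\frac12w^\top Hw+b^\top w$, with the random linear term $b=X^\top F(\hat h)$.

**Choosing the curvatures.** We choose $\beta_i$ so that $F_i$ has no average linear response to the other samples. One may then hope that the variables $F_j(\hat h_j)$ behave as if they were independent. This suggests the following system for $(\beta,m,v)\in[0,B]^n\times\mathbb R^n\times[0,\infty)^n$. Let $h_i\sim\mathcal N(m_i,v_i)$ be independent of $\ell_i$, and put

$$\bar e_i=\mathbb EF_i(h_i),\qquad s_i=\operatorname{Var}F_i(h_i).$$

The *mean-field equations* are

$$\mathbb EF_i'(h_i)=0,\qquad m_i=-\sum_jM_{ij}\bar e_j,\qquad v_i=\sum_jM_{ij}^2s_j\qquad(i\le n). \tag{2}$$

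**Theorem 2.** *For every admissible problem, the equations (2) have a solution. Every solution satisfies $\max_i(v_i+s_i)\le C$, where $C$ depends only on $B$.*

**Certifying a solution.** A solution predicts the mean and covariance

$$\mu=-H^{-1}X^\top\bar e,\qquad \Sigma=H^{-1}X^\top D_sXH^{-1}.$$

Its *certificate* is the deterministic number

$$\kappa=\frac1n\Big(\|M\|_4^4+\|\operatorname{off}(MD_sM)\|_4^4\Big).$$

We write $W_2$ for the quadratic Wasserstein distance. Our main result is the following.

**Theorem 3.** *Consider admissible problems and any solutions of (2) with $\kappa\to0$. Then:*

*(i) The prediction after removal is asymptotically Gaussian and independent of the removed loss:*

$$\frac1n\sum_i\mathbb E\,W_2^2\big(\operatorname{Law}(\hat h_i\mid\ell_i),\ \mathcal N(m_i,v_i)\big)\to0 .$$

*(ii) We have $\|\mathbb E\hat w-\mu\|^2=o(n)$ and $\|\operatorname{Cov}(\hat w)-\Sigma\|_*=o(n)$. Also, $\operatorname{Var}\Phi(\hat w)=o(n)$ for every sequence of 1-Lipschitz functions $\Phi$.*

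*(iii) Let $P\in\mathbb R^{n\times d}$ be deterministic, with $\|P\|\le1$ and $\|PH^{-1}X^\top\|_4^4=o(n)$. Then*

$$\frac1n\sum_kW_2^2\big(\operatorname{Law}((P\hat w)_k),\ \mathcal N((P\mu)_k,(P\Sigma P^\top)_{kk})\big)\to0 .$$

Since $x_i^\top\hat w=r_i(\hat h_i)$, part (i) gives the joint law of a label and its training prediction, which is generally not Gaussian. Part (ii) gives quadratic risks. Part (iii) applies to coordinates of $\hat w$ and to test predictions.

**A necessary and sufficient condition.** The certificate concerns one problem. Removability is exactly the condition under which the equations hold for all problems on a design.

**Theorem 4.** *Let $\|X\|$ be bounded.*

*(i) If $X$ is removable, then $\kappa\to0$ for all admissible losses and all solutions of (2). In particular, Theorem 3 applies.*

*(ii) If $X$ is not removable, then there are admissible losses for which (2) has a unique solution and conclusion (i) of Theorem 3 fails.*

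### 3.2 Practical Considerations

**Logistic regression.** The logistic loss is admissible for arbitrary label probabilities. No teacher model is needed, and the probabilities may depend on the whole design.

**Other penalties.** A positive definite quadratic penalty reduces to ours by a change of variables, with admissibility checked in the new variables. When $d=O(n)$, an additional smooth, separable, convex penalty is handled by appending the $d$ coordinate vectors to $X$ as samples with deterministic losses. The conditions then refer to the augmented design.

**Non-smooth losses.** Suppose the $\ell_i$ are only convex and $B$-Lipschitz, as for the hinge loss. Convolving them with $\mathcal N(0,\tau^2)$ gives admissible losses and increases each one by at most $B\tau$. By strong convexity, the minimizer moves by a squared distance of at most $2B\tau n$. On a removable design, the smoothed equations therefore give the bias and covariance to any desired accuracy on the scale of Theorem 3.

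**Resampling.** Fix both features and labels, and multiply smooth Lipschitz losses by independent, bounded, nonnegative weights. The theorems then describe subsampling on a single dataset. In this case every input to (2) and to the certificate is known.

## 4. Examples

We verify the conditions in two settings: (1) an explicit deterministic class of designs, and (2) typical realizations of random designs.

### 4.1 Robust Regression with Equal Leverages

Let $y=Xw_0+\varepsilon$, where the errors are i.i.d. from a fixed symmetric law with a finite fourth moment. Let $\hat w$ minimize the unpenalized objective $\sum_i\rho(y_i-x_i^\top w)$. Assume that $\rho\in C^3$ is even, that $0<c_0\le\rho''\le c_1$, and that $\rho'''$ is bounded.

Fix $\theta=d/n\in(0,1)$. For Gaussian designs, the equations of El Karoui et al. (2013) and Donoho and Montanari (2016) for $\gamma,\tau>0$ are

$$\mathbb E\frac1{1+\gamma\rho''(r-\varepsilon_1)}=1-\theta,\qquad \gamma^2\,\mathbb E\rho'(r-\varepsilon_1)^2=\theta\tau^2 . \tag{3}$$

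Here $r$ solves $r+\gamma\rho'(r-\varepsilon_1)=\tau Z$, and $Z$ is an independent standard normal.

**Corollary 1.** *Let $(\gamma,\tau)$ solve (3). Let $X$ be any deterministic design of rank $d$ whose hat matrix $\Pi=X(X^\top X)^{-1}X^\top$ has constant diagonal and satisfies $\|\operatorname{off}(\Pi)\|_4^4=o(n)$. Then*

$$\Big\|\operatorname{Cov}(X\hat w)-\tau^2\tfrac{1-\theta}{\theta}\,\Pi\Big\|_*=o(n),\qquad \tfrac1n\mathbb E\|X(\hat w-w_0)\|^2\to(1-\theta)\tau^2 .$$

The off-diagonal condition holds whenever $\max_{i\ne j}|\Pi_{ij}|\to0$, at any rate. An explicit example is $\Pi=\frac12(I+Q/\sqrt{n-1})$ for a symmetric Paley conference matrix $Q$.

### 4.2 Conditioning on a Random Design

**Theorem 5.** *Let $X$ be random, with $\|X\|^2\le B$ with probability tending to one. Suppose its law is invariant under changing the sign of any row. Suppose also that*

$$\mathbb P(|\Phi(X)-\mathbb E\Phi(X)|>t)\le2e^{-nt^2/B}$$

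*for all $t>0$ and all $\Phi$ that are 1-Lipschitz in Frobenius norm. Then, for every $\Lambda$, we have $\kappa_\Lambda(X)=O(n^{-1}\log^2n)$ with probability tending to one.*

This covers independent rows $\mathcal N(0,\Sigma_i/n)$ with $d=O(n)$ and arbitrary bounded covariances, which may all differ. Our formulas then describe the model conditionally on the realized design.

## 5. Related Work

Exact asymptotics for random designs have been proved using message passing (Bayati and Montanari, 2012), Gaussian comparison (Thrampoulidis et al., 2018) and leave-one-out arguments (El Karoui, 2018). Later work treats rotationally invariant designs (Gerbelot et al., 2023) and non-Gaussian independent samples (Montanari and Saeed, 2022; Yaakoubi et al., 2026; Zhang et al., 2026). All of these rely on randomness in the features.

Besides Lei et al. (2018), the closest rigorous results concern nearly deterministic matrices. Dudeja et al. (2023, 2024) and Wang et al. (2024) use random signs or permutations and require powers of the matrix to have nearly constant diagonals. Gorini et al. (2026) analyze first-order methods on structured deterministic matrices, including variants of the Hadamard transform. These works identify matrices that behave like a random ensemble. Our equations allow every sample to have its own leverage and label distribution, and we characterize when they hold.

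Equations of the form (2) come from statistical physics. Sample-specific curvatures appear in the adaptive TAP method of Opper and Winther (2001). Malzahn and Opper (2003) and Takahashi and Kabashima (2020) combined this method with replicas to derive non-rigorous approximations for resampling a fixed dataset. Our contribution is a proof and an exact condition of validity.

The Newton update goes back to influence analysis (Cook and Weisberg, 1982), and the loss perturbation used by Guo et al. is due to Chaudhuri et al. (2011). The update also underlies approximate leave-one-out validation (Rad and Maleki, 2020), which Bellec (2026) connects to mean-field inference.

Our proof borrows three devices. Analyzing an optimizer through an auxiliary iteration follows Bayati and Montanari (2012). Nonlinearities with zero average derivative come from Ma and Ping (2017) and Rangan et al. (2019). Normality is obtained from a second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009), as in Lei et al. The step that replaces randomness of the design is Lemma 1. It resembles freeness over the diagonal (Au et al., 2021), but needs neither independence nor permutation invariance.

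## 6. Conclusion

For strongly convex risk minimization with smooth losses, a fixed design obeys the mean-field equations for all losses exactly when it is removable. Four questions remain. (1) Our guarantees are averages over samples or coordinates, and we obtain no convergence rate. (2) Problems without strong convexity, such as unpenalized logistic regression, are not covered. (3) The equations take the label laws as input, so inference would require estimating the relevant quantities. (4) Designs with a few strong interactions per sample may admit a theory based on removing groups.

## A. Appendix

Constants $C$ depend only on $B$ unless stated otherwise. Put $c=1/(1+B^2)$, $U=D_u$ and $p_i=u_ia_i$.

We have $0\preceq G\preceq BI$ and

$$G-GD_\beta G=XH^{-2}X^\top\succeq cG. \tag{4}$$

Taking diagonal entries in (4) and in $G^2\preceq BG$ gives

$$a_i\ge c,\qquad \sum_jM_{ij}^2\beta_j\le(1-c)u_i-\beta_iu_i^2\le(1-c)p_i,\qquad \sum_jM_{ij}^2\le Cp_i . \tag{5}$$

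Hence $r_i'=1/(a_i+u_i\ell_i'')$ lies in $[c,1/c]$. It follows that $F_i'=(\ell_i''-\beta_i)r_i'$ and $F_i''$ are bounded by $C$. Replacing $\ell_i$ by another realization $\tilde\ell_i$ changes $r_i$ and $F_i$ uniformly by at most $C\sup|\ell_i'-\tilde\ell_i'|$. Therefore

$$\mathbb E\sup_h|F_i(h)-\mathbb EF_i(h)|^4\le C. \tag{6}$$

Finally, $r_i(h)=h-u_iF_i(h)$ and $\ell_i'(r_i(h))=a_iF_i(h)+\beta_ih$ are both nondecreasing. If an increment $\Delta h$ changes $F_i$ by $\Delta e$, the product of their increments is nonnegative. This reads

$$p_i(\Delta e)^2\le\beta_i(\Delta h)^2+(a_i-u_i\beta_i)\,\Delta e\,\Delta h . \tag{7}$$

### A.1 The Residual Bound and Existence

**Theorem 1 (restated).** *We have $\hat w=-H^{-1}X^\top F(\hat h)$, $\hat h=-MF(\hat h)$, and $\|h-\hat h\|\le C\|h+MF(h)\|$ for all $h$.*

*Proof.* Let $q_i(r)=\ell_i'(r)-\beta_ir$, which is $B$-Lipschitz. Then $\nabla L(w)=Hw+X^\top q(Xw)$. Since $q(X\hat w)=F(\hat h)$, optimality gives the first identity. The second follows from $\hat h=X\hat w+UF(\hat h)=(U-G)F(\hat h)$.

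Given $h$, put $z=h+MF(h)$ and $w=-H^{-1}X^\top F(h)$. Then $Xw=r(h)-z$, so the gradient residual is

$$\nabla L(w)=X^\top\big[q(r(h)-z)-q(r(h))\big].$$

Strong convexity gives $\|w-\hat w\|\le\|\nabla L(w)\|\le C\|z\|$. Hence $\|r(h)-r(\hat h)\|\le C\|z\|$, and $r_i'\ge c$ finishes the proof. The only property of the losses used here is $0\le\ell_i''\le B$. ∎

**Theorem 2 (restated).** *The equations (2) have a solution, and every solution has $\max_i(v_i+s_i)\le C$.*

*Proof.* We prove the bound under the weaker hypotheses $\mathbb EF_i'(h_i)=0$ and $v_i\le\sum_jM_{ij}^2s_j$. Indices with $p_i=0$ have a zero row and column in $M$, and $v_i=0$.

Letting $\Delta h\to0$ in (7) and averaging gives $p_j\mathbb EF_j'(h_j)^2\le\beta_j$. By (6) and the Gaussian Poincaré inequality,

$$s_j\le C+v_j\,\mathbb EF_j'(h_j)^2 .$$

Let $V=\max_{p_j>0}v_j/p_j$, with $V=0$ if there is no such index. Then (5) gives

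$$v_i\le\sum_jM_{ij}^2s_j\le\big(C+(1-c)V\big)p_i .$$

Thus $V\le C/c$. So $v_i$, $s_i$ and $\sum_jM_{ij}^2s_j$ are all at most some $C_0=C_0(B)$.

For existence, fix $(\beta,v)$, let $Z$ be an independent standard normal, and let $\bar F_i(x)=\mathbb EF_i(x+\sqrt{v_i}Z)$. Define a deterministic loss $\bar\ell_i$ by

$$\bar\ell_i'\big(\mathbb E\,r_i(x+\sqrt{v_i}Z)\big)=\mathbb E\,\ell_i'\big(r_i(x+\sqrt{v_i}Z)\big),\qquad x\in\mathbb R .$$

This is well defined because $r_i'\ge c$, and $\bar\ell_i''=\mathbb E[\ell_i''r_i']/\mathbb Er_i'\in[0,B]$. The function "$F_i$" associated with $\bar\ell_i$ is $\bar F_i$. By Theorem 1, the equation $m=-M\bar F(m)$ has a unique solution $m(\beta,v)$. The residual bound in that theorem shows that this solution is continuous in $(\beta,v)$.

With this choice of $m$, consider the map

$$\beta_i\mapsto\frac{\mathbb E[\ell_i''(r_i(h_i))\,r_i'(h_i)]}{\mathbb E\,r_i'(h_i)},\qquad v_i\mapsto\min\Big\{C_0+1,\ \sum_jM_{ij}^2s_j\Big\}.$$

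It is continuous and sends $[0,B]^n\times[0,C_0+1]^n$ to itself. Brouwer's theorem gives a fixed point. This point satisfies the weaker hypotheses above, so the truncation is inactive and (2) holds. ∎

### A.2 Two Lemmas on Functions of a Gaussian Vector

Call a sequence of possibly random $n\times n$ matrices $A$ *flat* if $\|A\|$ is bounded by a deterministic constant and $\mathbb E\|A\|_4^4=o(n)$. Flatness is preserved by sums, transposes and multiplication by bounded diagonal matrices. We repeatedly use

$$\|A\|_4^4\le\|A\|^2\|A\|_F^2\le n\|A\|^4 .$$

In particular, a bounded matrix with $\|A\|_F^2=o(n)$ is flat. Call an array $(\alpha_i)_{i\le n}$ *negligible* if $\sum_i\alpha_i^2=o(n)$.

Let $\omega,\omega'$ be independent standard Gaussian vectors. We use the Gaussian covariance identity (see Houdré and Pérez-Abreu, 1995). If $f$ is centered, Lipschitz and $C^1$, and $g$ is $C^1$ with polynomially bounded gradient, then

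$$\mathbb E[fg]=\mathbb E[\mathcal Df\cdot\nabla g],\qquad \mathcal Df(\omega)=\int_0^1\mathbb E_{\omega'}(\nabla f)\big(t\omega+\sqrt{1-t^2}\,\omega'\big)\,dt . \tag{8}$$

In this subsection, constants depend on the bounds in the hypotheses.

**Lemma 1.** *Fix $k$. Let $S_0,\dots,S_k$ be deterministic and flat. Let $D_1(\omega),\dots,D_k(\omega)$ be diagonal matrices with bounded, centered entries. Suppose each diagonal is a $C^1$ map into $\mathbb R^n$ with bounded Lipschitz constant. Then $Y=S_0D_1S_1\cdots D_kS_k$ is flat.*

*Proof.* We use induction on $k$, the case $k=0$ being the hypothesis. Write $Y=S_0D_1Y'$, and let $d_l$ be the diagonal of $D_l$. Then

$$\|Y\|_4^4=\sum_jd_{1,j}T_j,\qquad T_j=\sum_{i,i'}(S_0)_{ij}Y'_{ji'}Y_{ii'}^3 .$$

By (8) and the chain rule,

$$\mathbb E\|Y\|_4^4=\sum_{l=1}^k\mathbb E\sum_{j,j'}\tau^l_{jj'}\frac{\partial T_j}{\partial d_{l,j'}},\qquad \tau^l_{jj'}=\mathcal Dd_{1,j}\cdot\nabla d_{l,j'} .$$

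The matrix $\tau^l$ is an averaged Jacobian times a transposed Jacobian, so $\|\tau^l\|\le C$.

Write $Y=A_lD_lV_l$. For $l\ge2$, also write $Y'=A_l'D_lV_l$. The matrix $A'_l$ is a shorter product of the same form, so it is flat by induction. Let $Q_{ii'}=Y_{ii'}^3$. Schur's inequality for entrywise products gives $\|Q\|\le\|Y\|^3$.

The terms in which the derivative falls on $Y'$ occur only for $l\ge2$. By Hölder's inequality,

$$\Big|\sum_{j,j'}\tau^l_{jj'}(A_l')_{jj'}(S_0^\top QV_l^\top)_{jj'}\Big|\le\|\tau^l\|_F\,\|A'_l\|_4\,\|S_0^\top QV_l^\top\|_4\le Cn^{3/4}\|A_l'\|_4 .$$

This has expectation $o(n)$.

The terms in which the derivative falls on $Y_{ii'}^3$ equal

$$3\sum_{i,i'}Y_{ii'}^2\sum_{j,j'}\tau^l_{jj'}\big[(S_0)_{ij}Y'_{ji'}\big]\big[(A_l)_{ij'}(V_l)_{j'i'}\big].$$

As a vector in $j$, the first bracket has norm at most $C\max_j|(S_0)_{ij}|$. As a vector in $j'$, the second has norm at most $C$. Since $\sum_{i'}Y_{ii'}^2\le C$, the total is at most

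$$C\sum_i\max_j|(S_0)_{ij}|\le Cn^{3/4}\|S_0\|_4=o(n).$$

Summing over $l$ proves the lemma. ∎

The next lemma is a form of the second-order Poincaré inequality. We include its short proof.

**Lemma 2.** *Let $W(\omega)$ have a fixed number of coordinates. Suppose each is centered and $C^2$, has bounded Lipschitz constant, and satisfies $\mathbb E\|\nabla^2W_a\|^2\le\alpha^2$. Let $N\sim\mathcal N(0,Q)$ with $Q$ bounded. If $\psi$ is $C^2$ and $\|\nabla^2\psi(x)\|\le C(1+\|x\|)$, then*

$$|\mathbb E\psi(W)-\mathbb E\psi(N)|\le C\big(\alpha+\|\operatorname{Cov}W-Q\|\big).$$

*Moreover, the $W_2$ distance from a coordinate of $W$ to the centered Gaussian of the same variance tends to zero with $\alpha$, uniformly.*

*Proof.* Put $\tau_{ab}=\mathcal DW_a\cdot\nabla W_b$. By (8), $\mathbb E\tau=\operatorname{Cov}W$. The product rule and Jensen's inequality give $\mathbb E\|\nabla\tau_{ab}\|^2\le C\alpha^2$. Hence $\operatorname{Var}\tau_{ab}\le C\alpha^2$ by the Poincaré inequality.

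Take $N$ independent of $\omega$, and let $V_t=\sqrt t\,W+\sqrt{1-t}\,N$. By (8) and Gaussian integration by parts,

$$\frac d{dt}\mathbb E\psi(V_t)=\frac12\sum_{a,b}\mathbb E\big[\partial_{ab}\psi(V_t)(\tau_{ab}-Q_{ab})\big].$$

Cauchy–Schwarz proves the first claim. For the second, apply the first to sines and cosines. The variables are uniformly sub-Gaussian, so convergence of characteristic functions implies convergence in $W_2$. ∎

### A.3 Proof of Theorem 3

Fix solutions of (2) with $\kappa\to0$, and put $f_i(\zeta)=F_i(m_i+\zeta)-\bar e_i$. We will construct a vector with a small residual in Theorem 1 whose law we can compute.

The labels may be discrete, so we first replace them by smooth functions of Gaussian variables. Fix $\delta>0$. Constants $C'$ may depend on $B$, $\delta$ and the number of iterations below. All $o(n)$ terms are taken with these quantities fixed.

**Lemma 3.** *Independently for each $i$, we can couple $\ell_i$ with a standard Gaussian $\xi_i\in\mathbb R^2$ and choose a deterministic $C^2$ function $\phi_i(\zeta;\xi_i)$ with the following properties.*

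1. *All first and second derivatives of $\phi_i$ are bounded by $C'$, and $|\partial_\zeta\phi_i|\le C$.*
2. *Increments of $\phi_i$ in $\zeta$ satisfy (7).*
3. *For an independent $\zeta\sim\mathcal N(0,v_i)$,*

$$\mathbb E\phi_i=0,\qquad \mathbb E\partial_\zeta\phi_i=0,\qquad \mathbb E\phi_i^2=s_i,\qquad \mathbb E(\phi_i-f_i)^2\le4\delta .$$

*Proof.* Drop the index $i$. Let $\bar f=\mathbb Ef$, $N=\sup|f-\bar f|$, and $|g|_v^2=\mathbb E_Zg(\sqrt vZ)^2$.

The functions $z\mapsto(f-\bar f)(\sqrt vz)$ are $C$-Lipschitz and bounded by $N$. For any $R$, those with $N\le R$ can be partitioned into $K=K(B,R,\delta)$ cells. Each cell lies within $|\cdot|_v$-distance $\sqrt\delta/2$ of a center that is bounded by $R$.

Reassign to the most likely cell all outcomes with $N>R$ and all cells of probability below $\pi_0$. By (6), we may choose $R$ large and then $\pi_0$ small, depending only on $B$ and $\delta$, so that the mean squared distance to the assigned center is at most $\delta$. Every remaining cell has probability at least $\pi_0$. Let $J$ be the cell index.

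Partition the real line into intervals whose Gaussian masses are the cell probabilities. Draw $\xi^\circ$ from the standard Gaussian conditioned on interval $J$. Let $\xi'=\varrho\xi^\circ+\sqrt{1-\varrho^2}Z'$, where $Z'$ is an independent standard normal. Both $\xi^\circ$ and $\xi'$ are standard normal.

For $\varrho$ close enough to one, depending only on $B$ and $\delta$, the two rarely lie in different intervals. The center indexed by the interval containing $\xi'$ then has mean squared error at most $2\delta$. The conditional mean

$$\phi^\circ(\zeta;\xi')=\mathbb E[f(\zeta)\mid\xi']=\bar f(\zeta)+\sum_j\mathbb P(J=j\mid\xi')\,\mathbb E[f(\zeta)-\bar f(\zeta)\mid J=j]$$

does at least as well. Thus, by orthogonality,

$$\sigma^2:=\mathbb E|f-\phi^\circ|_v^2=s-\mathbb E|\phi^\circ|_v^2\le2\delta .$$

Set $\xi=(\xi',\xi'')$ and $\phi=\phi^\circ+\sigma\xi''$, where $\xi''$ is another independent standard normal.

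Property 3 follows from the construction and (2). Property 2 follows from Jensen's inequality. For property 1, the weights $\mathbb P(J=j\mid\xi')$ have two derivatives bounded in terms of $\varrho$. The conditional means of $f-\bar f$ are bounded by $\mathbb EN/\pi_0$, and conditioning preserves the bounds on $f'$ and $f''$. ∎

Let $Z_1,\dots,Z_n$ be fresh standard normals, and put $\omega=(Z_i,\xi_i)_{i\le n}$. Define the iteration

$$\zeta^0_i=\sqrt{v_i}Z_i,\qquad e_i^t=\phi_i(\zeta_i^t;\xi_i),\qquad \zeta^{t+1}=-Me^t .$$

All iterates are $C'$-Lipschitz maps of $\omega$. By the Poincaré inequality, their covariance matrices have norm at most $C'$.

Call a $C^2$, $C'$-Lipschitz vector $W(\omega)\in\mathbb R^n$ *regular* if the array

$$\Big(\mathbb E\|\nabla^2W_i\|^2+\mathbb E\max_j\|\partial W_i/\partial\xi_j\|^2\Big)^{1/2}$$

is negligible. By Gaussian integration by parts, its $i$th entry also bounds $\|\operatorname{Cov}(W_i,\xi_j)\|$ for every $j$. The vector $\zeta^0$ is regular, since it is linear and does not involve $\xi$.

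**Lemma 4.** *For every fixed $t$, the following hold.*

*(a) For each $i$ there is a variable $\zeta_i^*\sim\mathcal N(0,v_i)$, independent of $(\ell_i,\xi_i)$, such that $\sum_i\mathbb E(\zeta^t_i-\zeta_i^*)^2=o(n)$.*

*(b) The vector $Se^t$ is regular for every deterministic flat $S$.*

*(c) For every such $S$ and all $k,k'\le t$, we have $\mathbb E[(e^k)^\top Se^{k'}]=o(n)$.*

*(d) We have $\|\mathbb Ee^t\|^2+\|\operatorname{Cov}(e^t)-D_s\|_F^2=o(n)$.*

*Proof.* Statement (a) is immediate at time zero. Assume (a) through time $t$, and (b)–(d) before time $t$. We prove (b)–(d) at time $t$ and (a) at time $t+1$.

For $k\le t$, statement (a) and Lemma 3 show that the following arrays are negligible:

$$\mathbb E\zeta_i^k,\qquad (\operatorname{Var}\zeta_i^k)^{1/2}-v_i^{1/2},\qquad \mathbb Ee_i^k,\qquad \operatorname{Var}e_i^k-s_i,\qquad \mathbb E\partial_\zeta\phi_i(\zeta_i^k;\xi_i). \tag{9}$$

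Each $\zeta^k$ with $k\le t$ is regular, because $M$ is flat.

*Proof of (b).* Let $D_k=\operatorname{diag}(\partial_\zeta\phi_i(\zeta_i^k;\xi_i))$, and define

$$Y_t=S,\qquad Y_k=SD_t(-M)D_{t-1}\cdots D_{k+1}(-M)\quad(0\le k<t).$$

If every diagonal factor is centered, these products are flat by Lemma 1. By (9), centering changes each product by a bounded matrix of Frobenius norm $o(\sqrt n)$. Hence every $Y_k$ is flat.

Put $W=Se^t$ and $z_j^k=(\zeta_j^k,\xi_j)$. The chain rule gives

$$\frac{\partial W_i}{\partial\xi_j}=\sum_k(Y_k)_{ij}\,\partial_\xi\phi_j(z_j^k),\qquad \nabla^2W_i[\eta,\eta]=\sum_{k,j}(Y_k)_{ij}\,\nabla^2\phi_j(z_j^k)[\partial_\eta z_j^k,\partial_\eta z_j^k],$$

where $\partial_\eta$ is the derivative in direction $\eta$. Since $\sum_j\|\partial_\eta z_j^k\|^2\le C'\|\eta\|^2$, both $\|\nabla^2W_i\|$ and $\max_j\|\partial W_i/\partial\xi_j\|$ are at most $C'\max_{k,j}|(Y_k)_{ij}|$. Finally,

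$$\sum_i\mathbb E\max_{k,j}(Y_k)_{ij}^2\le\Big(n\sum_k\mathbb E\|Y_k\|_4^4\Big)^{1/2}=o(n).$$

*Proof of (c).* Let $W=Se^{k'}$, which is regular. By (9), the product of the means contributes $o(n)$. It remains to show that the array $\operatorname{Cov}(e_i^k,W_i)$ is negligible.

Centering $\zeta_i^k$ inside $\phi_i$ changes this array negligibly. Apply Lemma 2 to $(\zeta_i^k-\mathbb E\zeta_i^k,\ W_i-\mathbb EW_i,\ \xi_i)$ with $\psi(x_1,x_2,\xi)=\phi_i(x_1;\xi)x_2$. Up to a negligible error, the first two coordinates may be replaced by a Gaussian pair $(N_1,N_2)$ that has the same covariance and is independent of $\xi_i$. For this pair,

$$\mathbb E[\phi_i(N_1;\xi_i)N_2]=\operatorname{Cov}(N_1,N_2)\,\mathbb E\partial_\zeta\phi_i(N_1;\xi_i).$$

By Lemma 3, the last expectation is at most $C'|(\operatorname{Var}N_1)^{1/2}-v_i^{1/2}|$ in absolute value. This is negligible by (9).

*Proof of (d).* In view of (9), we only need to bound $S=\operatorname{off}(\operatorname{Cov}e^t)$. We first show that $S$ is flat.

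Let $\Gamma=\operatorname{off}(\operatorname{Cov}\zeta^t)$, which is zero if $t=0$. For $t\ge1$, statement (d) at time $t-1$ shows that $\Gamma$ is within $o(\sqrt n)$ of $\operatorname{off}(MD_sM)$ in Frobenius norm. Since $\kappa\to0$, the matrix $\Gamma$ is flat.

For $i\ne j$, apply Lemma 2 to the centered version of $(\zeta_i^t,\zeta_j^t,\xi_i,\xi_j)$, with test function $\phi_i\phi_j$. Compare with independent Gaussians, the first two having variances $v_i$ and $v_j$. The test function has mean zero under this law. Together with (9), this gives

$$|S_{ij}|\le C'(\alpha_i+\alpha_j+|\Gamma_{ij}|)$$

for a negligible array $\alpha$. The rows of $S$ have bounded norm, so

$$\|S\|_4^4\le C'\sum_{i,j}S_{ij}^2(\alpha_i^2+\alpha_j^2+\Gamma_{ij}^2)\le C'\sum_i\alpha_i^2+C'\sqrt n\,\|\Gamma\|_4^2=o(n).$$

Thus $S$ is deterministic and flat, and we may apply (c) to it:

$$\|S\|_F^2=\operatorname{tr}(S\operatorname{Cov}e^t)=\mathbb E[(e^t)^\top Se^t]-(\mathbb Ee^t)^\top S\,\mathbb Ee^t=o(n).$$

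*Proof of (a) at time $t+1$.* The vector $\zeta^{t+1}=-Me^t$ is regular by (b). By (d), its means are negligible, and its variances differ negligibly from $(MD_sM)_{ii}=v_i$. Lemma 2 therefore shows that the distances $W_2(\operatorname{Law}\zeta_i^{t+1},\mathcal N(0,v_i))$ are negligible.

Let $\tilde\zeta_i$ be $\zeta_i^{t+1}$ recomputed with an independent copy of $\xi_i$. It has the same law and is independent of $(\ell_i,\xi_i)$. The Poincaré inequality gives

$$\mathbb E(\tilde\zeta_i-\zeta_i^{t+1})^2\le2\,\mathbb E\|\partial\zeta_i^{t+1}/\partial\xi_i\|^2,$$

which sums to $o(n)$ by regularity. Couple $\tilde\zeta_i$ optimally to $\mathcal N(0,v_i)$, using fresh randomness, to obtain $\zeta_i^*$. ∎

**Lemma 5.** *For fixed $t\ge1$, we have $\mathbb E\|\zeta^{t+1}-\zeta^t\|^2\le C(1-c)^{t-1}n+o(n)$. The constant $C$ does not depend on $t$ or $\delta$.*

*Proof.* Put $\Delta_t=e^t-e^{t-1}$ and $\mathcal E_t=\mathbb E[\Delta_t^\top D_p\Delta_t]$. Then $\zeta^{t+1}-\zeta^t=-M\Delta_t$.

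Apply (7) to the increments of $\phi_i$ between $\zeta_i^t$ and $\zeta_i^{t+1}$, and sum over $i$. The cross term is $o(n)$ in expectation by Lemma 4(c). Hence

$$\mathcal E_{t+1}\le\mathbb E[\Delta_t^\top MD_\beta M\Delta_t]+o(n).$$

By (4),

$$\begin{aligned}MD_\beta M&=GD_\beta G-UD_\beta U-UD_\beta M-MD_\beta U\\ &\preceq(1-c)D_p+\big[(1-c)M-UD_\beta M-MD_\beta U\big].\end{aligned}$$

The bracket is flat, so Lemma 4(c) gives $\mathcal E_{t+1}\le(1-c)\mathcal E_t+o(n)$. Also, $\mathcal E_1\le Cn+o(n)$ by Lemma 4(d) and Theorem 2.

Finally,

$$M^2\preceq2G^2+2U^2\preceq4BU+2BM\preceq CD_p+2BM .$$

A further application of Lemma 4(c) gives $\mathbb E\|M\Delta_t\|^2\le C\mathcal E_t+o(n)$. ∎

**Theorem 3 (restated).** *If $\kappa\to0$, then conclusions (i)–(iii) in Section 3.1 hold.*

*Proof.* Fix $t\ge1$ and let $\epsilon=\delta+(1-c)^{t-1}$. Both $f_i$ and $\phi_i$ are $C$-Lipschitz in $\zeta$. Lemmas 3 and 4(a) therefore give

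$$\mathbb E\|f(\zeta^t)-e^t\|^2\le C\delta n+o(n).$$

Since $m=-M\bar e$, the residual of $m+\zeta^t$ is

$$m+\zeta^t+MF(m+\zeta^t)=(\zeta^t-\zeta^{t+1})+M\big(f(\zeta^t)-e^t\big).$$

Let $w^t=\mu-H^{-1}X^\top e^t$. By Theorem 1 and Lemma 5,

$$\mathbb E\|\hat h-m-\zeta^t\|^2+\mathbb E\|\hat w-w^t\|^2\le C\epsilon n+o(n). \tag{10}$$

In each conclusion below, we first let $n\to\infty$, and then let $\delta\to0$ and $t\to\infty$.

Part (i) follows from (10) and Lemma 4(a), since $m_i+\zeta_i^*$ has law $\mathcal N(m_i,v_i)$ conditionally on $\ell_i$.

For part (ii), Lemma 4(d) gives $\|\mathbb Ew^t-\mu\|^2=o(n)$ and

$$\|\operatorname{Cov}w^t-\Sigma\|_*\le C\sqrt n\,\|\operatorname{Cov}e^t-D_s\|_F=o(n).$$

The claim about the mean follows from (10). Since $\operatorname{tr}\Sigma\le Cn$, Cauchy–Schwarz and (10) also give

$$\|\operatorname{Cov}\hat w-\operatorname{Cov}w^t\|_*\le C(\sqrt\epsilon+\epsilon)n+o(n).$$

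For a 1-Lipschitz $\Phi$, the Poincaré inequality gives $\operatorname{Var}\Phi(w^t)\le C'$. Hence $\operatorname{Var}\Phi(\hat w)\le C\epsilon n+o(n)$.

For part (iii), the matrix $PH^{-1}X^\top$ is flat, so $P(w^t-\mu)$ is regular by Lemma 4(b). By Lemma 4(d), its means are negligible and its variances differ negligibly from $(P\Sigma P^\top)_{kk}$. Lemma 2 proves the claim for $w^t$, and (10) transfers it to $\hat w$. ∎

### A.4 Removability and the Examples

**Theorem 4 (restated).** *On a removable design, every solution has $\kappa\to0$. On any other design of bounded norm, conclusion (i) of Theorem 3 fails for some admissible losses.*

*Proof.* (i) The matrix $M$ is flat by assumption, and $s$ is bounded by Theorem 2. Since

$$MD_sM=GD_sG-UD_sU-UD_sM-MD_sU,$$

it suffices to show that $\operatorname{off}(GD_sG)$ is flat. For $0<\tau\le1$, the resolvent identity gives

$$G(\beta+\tau s)=G(\beta)-\tau GD_sG+O(\tau^2)$$

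in operator norm. Let $\Lambda$ be a constant bounding the entries of $\beta+s$. Then

$$n^{-1/4}\|\operatorname{off}(GD_sG)\|_4\le2\tau^{-1}\kappa_\Lambda(X)^{1/4}+C\tau .$$

Let $n\to\infty$ and then $\tau\to0$.

(ii) There are $\Lambda,\kappa_0>0$ and vectors $\beta^\circ\in[0,\Lambda]^n$ with $\|M(\beta^\circ)\|_4^4\ge\kappa_0n$ along a subsequence. Take

$$\ell_i(r)=\tfrac12\beta_i^\circ r^2+y_ir,$$

where the $y_i$ are independent uniform signs. These losses are admissible.

The first equation in (2) forces $\beta=\beta^\circ$. Then $F_i\equiv y_i$, $m=0$ and $v_i=\sum_jM_{ij}^2$. By Theorem 1, $\hat h_i=-\sum_jM_{ij}y_j$. Hence

$$\mathbb E\hat h_i^4=3v_i^2-2\sum_jM_{ij}^4 .$$

Both $\hat h_i$ and $\mathcal N(0,v_i)$ have bounded sixth moments. By Cauchy–Schwarz, their fourth moments differ by at most $C$ times their $W_2$ distance. The average squared distance is therefore at least $\kappa_0^2/C$ along the subsequence. By convexity of $W_2^2$, conditioning on $\ell_i$ cannot decrease it in expectation. ∎

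**Corollary 1 (restated).** *Under the assumptions of Section 4.1, the equations (3) determine $\operatorname{Cov}(X\hat w)$ and the prediction risk.*

*Proof.* By translation, assume $w_0=0$. Changing variables puts the problem in our form, with design $X(c_0X^\top X)^{-1/2}$ and admissible losses $\ell_i(r)=\rho(r-\varepsilon_i)-c_0r^2/2$.

Let $b=\theta/(\gamma(1-\theta))$. Below, derivatives of $\rho$ are evaluated at $r-\varepsilon_i$. The first equation in (3) is equivalent to

$$\mathbb E\frac{\rho''-b}{1+\gamma\rho''}=0. \tag{11}$$

In particular, $b\in[c_0,c_1]$. Choose $\beta_i=b-c_0$, $m_i=0$ and $v_i=(1-\theta)^2\tau^2$. Then $G=\Pi/b$ and $u_i=\theta/b$. Writing $h_i=(1-\theta)\tau Z$, we obtain

$$r+\gamma\rho'=\tau Z,\qquad F_i(h_i)=\rho'-br=\frac{\rho'}{1-\theta}-b\tau Z .$$

Equation (11) says that $\mathbb EF_i'(h_i)=0$, and symmetry gives $\bar e=0$. Gaussian integration by parts then gives $\mathbb E[ZF_i(h_i)]=0$. By the second equation in (3),

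$$s_i=\frac{\mathbb E\rho'^2}{(1-\theta)^2}-b^2\tau^2=b^2\tau^2\,\frac{1-\theta}\theta .$$

Since $\sum_jM_{ij}^2=\theta(1-\theta)/b^2$, the third equation in (2) also holds.

The off-diagonal parts of $M$ and $MD_sM$ are bounded multiples of $\operatorname{off}(\Pi)$, so $\kappa\to0$. The predicted mean of $X\hat w$ is zero, and its predicted covariance is $GD_sG=\tau^2\frac{1-\theta}{\theta}\Pi$. Theorem 3(ii) and $\operatorname{tr}\Pi=\theta n$ give both claims. ∎

**Theorem 5 (restated).** *Under the assumptions of Section 4.2, $\kappa_\Lambda(X)=O(n^{-1}\log^2n)$ with probability tending to one.*

*Proof.* Constants may depend on $B$ and $\Lambda$. Clip the singular values of $X$ at $\sqrt B$. This operation is 1-Lipschitz in Frobenius norm, commutes with sign changes of rows, and leaves $X$ unchanged with probability tending to one. Compute $M(\beta)$ from the clipped matrix. For fixed $\beta$, it is then a $C$-Lipschitz function of $X$ in Frobenius norm.

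Changing the sign of row $i$ leaves $H$ unchanged and reverses the sign of $M_{ij}$. Thus $\mathbb EM_{ij}=0$, and concentration gives $\mathbb EM_{ij}^4\le C/n^2$. It follows that $\mathbb E\|M(\beta)\|_4\le C$. Since $\|\cdot\|_4\le\|\cdot\|_F$, concentration also gives

$$\mathbb P\big(\|M(\beta)\|_4>C+t\big)\le2e^{-nt^2/C}.$$

Cover $[0,\Lambda]^n$ by a grid of mesh $n^{-1/4}$, which has $e^{O(n\log n)}$ points. A union bound with $t=C\sqrt{\log n}$ controls all grid points. For the remaining points,

$$\|M(\beta)-M(\beta')\|_4\le n^{1/4}\|M(\beta)-M(\beta')\|\le Cn^{1/4}\|\beta-\beta'\|_\infty .$$

Hence $\sup_\beta\|M(\beta)\|_4^4=O(\log^2n)$ with probability tending to one. ∎
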